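\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\VO}{\mathit{VO}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Real Ginibre Square-Root Law in Higher Dimensions:\\
Real Invariant Subspaces of Gaussian Quiver Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We place real Gaussian matrices on the arrows of a quiver without oriented
cycles and study their invariant subspaces of a fixed dimension vector. The
codimensions are proportional to a large integer $n$, and there are as many
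conditions as unknowns. The eigenvalue of such a subspace is a point of a
moduli space of some dimension $d$. For every $d\ge2$ we prove that, on
compact parts of the stable real locus, the real eigenvalues obey a law of
large numbers with the constant density $(n/2\pi)^{d/2}$. Thus each
dimension contributes one factor $1/\sqrt{2\pi}$, the density of real
eigenvalues of the real Ginibre ensemble. If there are no strictly
semistable points, this gives the total number of real solutions. The proof
reduces the asymptotics of the $k$-point densities, $k\ge2$, to an integral
of Pfaffians of fixed size. As applications, again for $d\ge2$, we obtain a
square-root law with exact constant for stretched Schubert problems with
generic partitions and random flags, and the limiting probability that a
Gaussian $(d+1)\times(n+1)\times(dn+1)$ tensor has real rank $dn+1$.
\end{abstract}

\section{Introduction}

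Sommers and Wieczorek \cite{SW} wrote all eigenvalue correlations of the
real Ginibre ensemble \cite{Gin} as Pfaffians, for even and odd dimension.
Their work rests on the joint density of Lehmann and Sommers \cite{LS} and
on the 1-point densities of \cite{EKS,Ed}; see also \cite{FN,BS}. In the
bulk the complex eigenvalues have density $1/\pi$ and the real ones have
density $1/\sqrt{2\pi}$. The number of real eigenvalues is therefore of the
order of the square root of the number of all eigenvalues. Tarnowski
\cite{Tar} argued that this relation between the two densities is general.
For matrices with independent entries the local correlations are now known
to be universal \cite{Osm}.

A real eigenvalue is a real invariant line of one matrix. Many problems of
linear algebra ask instead for invariant subspaces of a system of matrices,
that is, of a quiver representation. Schubert problems on Grassmann
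manifolds are of this kind, and so is the search for rank-one matrices in a
linear space of matrices. The restriction of the system to an invariant
subspace plays the role of the eigenvalue. It varies in a moduli space $M$
\cite{King} whose dimension $d$ is usually larger than one. The complex
solutions were counted by Crawley-Boevey \cite{CB} and by Derksen,
Schofield and Weyman \cite{DSW}. The number of real solutions depends on
the matrices, and one asks for its typical value.

Following the square-root law of Kostlan, Shub and Smale for polynomial
systems \cite{SS}, B\"urgisser and Lerario \cite{BL} began the study of this
question in Schubert calculus. For a growing number of conditions of
codimension one they found the asymptotics of the mean, exactly for lines
and on a logarithmic scale otherwise. For rank-one matrices the mean is
given by integral geometry \cite{BER}. For general systems with $d\ge2$ we
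know of no earlier determination of the mean, and of no law of large numbers.

Here we fix a quiver without oriented cycles and the dimensions of the
subspaces, and multiply their codimensions by $n$. Suppose that $d\ge2$ and
that $M$ has no strictly semistable points. We will prove that the number of
real solutions satisfies
\begin{equation}\label{main}
N_\R\simeq \Bigl(\frac{n}{2\pi}\Bigr)^{d/2}\vol(M_\R)
\end{equation}
in mean square, where $M_\R$ is the real moduli space. By \cite{DSW} and the
Riemann--Roch theorem, the number of complex solutions is asymptotic to
$(n/\pi)^d\vol(M)$. So the two Ginibre densities govern all these problems,
with one factor for each dimension. Without the assumption on semistable
points we prove the corresponding law on compact parts of $M_\R$.

The difficulty is the absolute value of the Jacobian. On a line its sign is
determined by the order of the eigenvalues. This leads to the sign kernel of
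\cite{SW} and to the spin variables of \cite{TZ,Osm}. For $d\ge2$ there is
no order. Our substitute is the observation that, once \emph{two or more}
solutions are fixed, the large block of the Jacobian is rectangular. An
integration over its kernel turns the absolute value into a polynomial,
which can be averaged with Grassmann variables. We therefore calculate the
higher correlations first and deduce the 1-point density from them.

Several tools are borrowed. The triangular decomposition extends that of
\cite{LS,EKS,SW}. Writing $|\det|$ as $\det^2/|\det|$ is a familiar device
\cite{Fy}. Integrals over antisymmetric unitary matrices occur in
superbosonization \cite{LSZ} and, for the real Ginibre ensemble, in
\cite{TZ}. The applications to Schubert calculus and tensor rank are given
in section \ref{examples}.

\section{Joint density of eigenvalues}

\subsection{Eigenvalues of a system of matrices}\label{defs}

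We fix a finite quiver without oriented cycles, with vertices $v$ and arrows
$a:v\to w$. A representation $X$ of dimension $\omega=(\omega_v)$ is a family
of $\omega_w\times\omega_v$ matrices $X_a$. We write $|\cdot|$ for the
Frobenius norm of a family of matrices and $\|\cdot\|$ for the operator
norm. The group $GL(\omega)=\prod_vGL(\omega_v)$ acts by
$(gX)_a=g_wX_ag_v^{-1}$. If $Y$ has dimension $\gamma$ and $\phi=(\phi_v)$ is
a family of $\gamma_v\times\omega_v$ matrices, we put
\begin{equation}
(D_{X,Y}\phi)_a=\phi_wX_a-Y_a\phi_v .
\end{equation}
The kernel of $D_{X,Y}$ is $\Hom(X,Y)$. The number of unknowns minus the
number of equations is
\begin{equation}
\langle\omega,\gamma\rangle=\sum_v\omega_v\,\theta_v(\gamma),\qquad
\theta_v(\gamma)=\gamma_v-\sum_{a:v\to w}\gamma_w .
\end{equation}

Let $\alpha,\beta$ be dimension vectors with positive entries such that
$\langle\alpha,\beta\rangle=0$, and put
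\[
d=1-\langle\alpha,\alpha\rangle,\qquad h=\sum_v\alpha_v .
\]
Our ensemble is the representation $J$ of dimension $\gamma_0=\alpha+n\beta$
with independent standard real Gaussian entries. A \emph{solution} is an
invariant subspace of dimension $\alpha$, that is, a family of subspaces with
$\dim U_v=\alpha_v$ and $J_aU_v\subset U_w$.

A representation $x$ is called \emph{balanced} if
\begin{equation}\label{bal}
\sum_{a\text{ into }v}x_ax_a^*-\sum_{a\text{ out of }v}x_a^*x_a
=\theta_v(\beta)\,1\qquad\text{for all }v,
\end{equation}
and \emph{stable} if moreover $\End(x)$ consists of scalars. We need three
elementary facts.

\smallskip\noindent
(a) For balanced $x,y$, expanding the squares gives
$|D_{x,y}\phi|=|D_{y,x}\phi^*|$. Hence the adjoint of a homomorphism is a
homomorphism. Two stable representations are therefore either isometric or
have no nonzero homomorphism between them. For real $x$, the map $D_{x,x}$
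sends symmetric and antisymmetric families to orthogonal subspaces.

\smallskip\noindent
(b) Let $\Pi$ be the orthogonal projector on an invariant subspace of
dimension $\alpha'$ of a balanced $x$. The trace of (\ref{bal}) against $\Pi$
gives $\langle\alpha',\beta\rangle=\sum_a|\Pi_wx_a(1-\Pi_v)|^2$. This is
nonnegative, and vanishes exactly when $\Pi\in\End(x)$.

\smallskip\noindent
(c) The pairs formed by a representation $Y$ of dimension $\gamma$ and an
invariant subspace of dimension $\alpha'$ make up a variety. Its dimension
exceeds that of the space of all $Y$ by
$\langle\alpha',\gamma-\alpha'\rangle$. Hence $J$ has almost surely finitely
many solutions. Also, if $\gamma-n\beta$ and $\alpha'$ are fixed,
$\langle\alpha',\beta\rangle<0$ and $n$ is large, then a Gaussian $Y$ has
almost surely no real or complex invariant subspace of dimension $\alpha'$.

\smallskip
Let $M_\R$ be the set of real stable representations of dimension $\alpha$
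modulo $O(\alpha)$, and let $M$ be its complex counterpart. At a stable
point, (\ref{bal}) defines a manifold whose normal space is the image of the
symmetric families under $D_{x,x}$. The tangent space of the orbit is the
image of the antisymmetric ones. So $M_\R$ is a manifold of dimension $d$
with tangent space $(\operatorname{Im}D_{x,x})^\perp$, and we give it the
metric $|\cdot|^2$. A real solution $U$ has the \emph{eigenvalue}
$x\in M_\R$ if $J|_U$ is isomorphic to $\sqrt n\,x$. We denote by $R_k$ the
$k$-point density of the real eigenvalues with respect to the Riemannian
volume.

The absence of strictly semistable points is the condition
\begin{equation}\tag{G}
\text{every complex balanced representation of dimension $\alpha$ is stable.}
\end{equation}
By (a) and (b) it holds, for instance, if $\langle\alpha',\beta\rangle\ne0$
for all dimension vectors $\alpha'\le\alpha$ other than $0$ and $\alpha$.
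Without oriented cycles the solutions of (\ref{bal}) are bounded, so (G)
makes $M_\R$ compact.

King's theorem \cite{King} says that a representation of dimension $\alpha$
whose invariant subspaces all satisfy $\langle\alpha',\beta\rangle\ge0$ has
a filtration whose graded representation is isomorphic to a balanced one.
Under (G) the filtration is trivial. For a real representation the balancing
inner product is then real, because by (a) it is unique up to a factor.
Together with (c) this shows that, under (G) and for large $n$, almost surely
every real solution has an eigenvalue in $M_\R$.

The rest of the derivation establishes the following result.

\begin{theorem}\label{thm}
Let the quiver, $\alpha$ and $\beta$ be as above, let $d\ge2$, and let
$n\to\infty$.
\begin{enumerate}
\item[(i)] For each $k\ge2$, uniformly on compact sets of $k$-tuples of
pairwise distinct points of $M_\R$,
\[
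R_k(x_1,\dots,x_k)=(n/2\pi)^{kd/2}\,(1+o(1)).
\]
\item[(ii)] If $x_1,x_2$ lie in a compact subset of $M_\R$ and
$0<s=\sqrt n\,\dist(x_1,x_2)\le1$, then $R_2(x_1,x_2)\le Cn^ds^{2-d}$.
\item[(iii)] For every continuous $f$ of compact support on $M_\R$,
\[
\Bigl(\frac{2\pi}{n}\Bigr)^{d/2}\sum_{\text{real eigenvalues }x}f(x)
\longrightarrow\int_{M_\R}f\,d\vol\qquad\text{in }L^2 .
\]
\item[(iv)] If (G) holds, the number $N_\R$ of real solutions satisfies
$(2\pi/n)^{d/2}N_\R\to\vol(M_\R)$ in $L^2$.
\end{enumerate}
\end{theorem}

From now on $n$ is large, and $\simeq$ means that the ratio tends to one. All
estimates are uniform on the compact sets in question.

\subsection{Triangular form}\label{tri}

Let $x_1,\dots,x_k$ be real stable representations of dimension $\alpha$. Put
\[
x=x_1\oplus\dots\oplus x_k,\qquad\omega=k\alpha,\qquad
X_i=\sqrt n\,x_i,\qquad X=\sqrt n\,x .
\]
The $x_i$ are pairwise non-isomorphic, except that $x_1\oplus x_1$ will also
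occur in section \ref{iso}. Let $Y$ be Gaussian of dimension $\gamma$, with
$\gamma-n\beta$ fixed. We normalize the maps $\phi=(\phi_1,\dots,\phi_k)$ from
$X$ to $Y$ by restricting them to
\begin{equation}
\cN_\gamma=\{\phi:\ \phi^T\phi-1\perp\End(x)\},
\end{equation}
which carries its surface measure. This means $|\phi_i|^2=h$, and in the
case $x_1\oplus x_1$ also $\phi_1\perp\phi_2$.

Almost surely, and simultaneously for all $x$, every homomorphism
$\phi\in\cN_\gamma$ is injective. Indeed, the numbers
$\langle\,\cdot\,,\beta\rangle$ for its kernel and its image have sum zero,
and both are nonnegative by (b) and (c). So the projector $\Pi$ on the kernel
lies in $\End(x)$, and $\tr\Pi=\tr\Pi\phi^T\phi=0$. In particular two
solutions cannot share an eigenvalue, since linear combinations of their
embeddings would give infinitely many solutions.

An injective $\phi$ can be rotated to the form $\binom g0$ with
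$g\in\cN_\omega$ invertible. The equation $D_{X,Y}\phi=0$ then says
\begin{equation}\label{triang}
Y=\begin{pmatrix}gX&B\\0&Y'\end{pmatrix},
\end{equation}
where $B$ and $Y'$ remain independent standard Gaussian. As in \cite{SW} let
$\VO(N)=\prod_{l=1}^N2\pi^{l/2}/\Gamma(l/2)$, and let
$\VO(\gamma)=\prod_v\VO(\gamma_v)$. The rotation has the Jacobian
$\prod_v|\det g_v|^{\gamma_v-\omega_v}$ and contributes the volume of a
product of Grassmann manifolds. The density of $D_{X,Y}\phi$ at zero is
\[
e^{-|gX|^2/2}\prod_{a:v\to w}(2\pi)^{-\omega_v\gamma_w/2}|\det g_v|^{-\gamma_w}.
\]
For $F\ge0$ invariant under $O(\gamma)$ we thus obtain
\begin{equation}\label{desc}
\int_{\cN_\gamma}d\phi\;\E\bigl[\delta(D_{X,Y}\phi)F(\phi,Y)\bigr]
=c(\omega,\gamma)\int_{\cN_\omega}dg\;a(g)\,e^{-nS(g)}\,\E F ,
\end{equation}
where on the right $F$ is evaluated at (\ref{triang}), and
\begin{align}
S(g)&=\tfrac12|gx|^2-\tfrac12|x|^2-\sum_v\theta_v(\beta)\log|\det g_v|,\\
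c(\omega,\gamma)&=\frac{\VO(\gamma)}{\VO(\omega)\VO(\gamma-\omega)}\,
(2\pi)^{(\langle\omega,\gamma\rangle-\omega\cdot\gamma)/2}\,e^{-n|x|^2/2}.
\label{cdef}
\end{align}
Here $\omega\cdot\gamma=\sum_v\omega_v\gamma_v$ and
$a(g)=\prod_v|\det g_v|^{\theta_v(\gamma-n\beta)-\omega_v}$. Below, $a(g)$
stands for any product of powers of the $|\det g_v|$ with exponents
independent of $n$.

The $\delta$-function in (\ref{desc}) means the density at zero times the
conditional expectation, for injective $\phi$. For such $\phi$ the equation
is affine and surjective in $Y$, so the Kac--Rice formula \cite{AW} applies.
If $F$ contains the normal Jacobian of the equation as a factor, the left
side of (\ref{desc}) is the expected integral of the remaining factor over
the zero set.

The Jacobians are built from the Gram determinants
\begin{equation}
V_i(Y)=\det\bigl(D_{X_i,Y}D_{X_i,Y}^T\bigr)^{1/2},\qquad V=V_1\cdots V_k .
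\end{equation}
Equation (\ref{second}) below shows that the polynomial $V_i^2$ is not
identically zero when $\langle\alpha,\gamma\rangle\ge0$. Then almost surely
$\dim\Hom(X_i,Y)=\langle\alpha,\gamma\rangle$.

For $Y$ of the form (\ref{triang}) the matrix $D_{X_i,Y}$ is block
triangular, and a Schur complement gives
\begin{equation}\label{schur}
V_i(Y)^2=V_i(Y')^2\,\det\bigl(A_iA_i^T+B_iB_i^T\bigr).
\end{equation}
Here $A_i=D_{X_i,gX}=g\circ D_{X_i,X}\circ g^{-1}$, and $B_i$ is the map
$\psi\mapsto(B_a\psi_v)_a$ on $\Hom(X_i,Y')$. Both matrices have a size
independent of $n$. Given $Y'$, the entries of $B_i$ in orthonormal bases
are jointly Gaussian with variances at most one.

\subsection{General derivation}

Real solutions with eigenvalues $x_1,\dots,x_k$ correspond to zeros of
$(x_i,\phi_i)\mapsto D_{X_i,J}\phi_i$ with $|\phi_i|^2=h$. Each $\phi_i$ is
determined up to sign. Bring $J$ to the form (\ref{triang}) and call its
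lower block $Y$. This block has dimension $\gamma_1=\gamma_0-\omega$, and
\begin{equation}\label{j1}
j_1=\langle\alpha,\gamma_1\rangle=(k-1)(d-1).
\end{equation}
Let $\Xi_i$ be an orthonormal basis of
$(\operatorname{Im}D_{x_i,x_i})^\perp$. The Jacobian of the $i$-th equation
is $V_i(Y)$ times the absolute determinant of the square matrix with columns
\[
\bigl(A_i|_{\phi_i^\perp},\ \sqrt n\,\phi_i\Xi_i,\ B_i\bigr).
\]
We remove $g$ from $A_i$ and $\phi_i$, which produces a factor $a(g)$. The
first two groups of columns then span everything except the space
$\bigoplus_{l\ne i}(\operatorname{Im}D_{x_i,x_l})^\perp$, of dimension $j_1$.
Let $P_i$ be the projection on this space, and let $\Delta$ be the product of
the nonzero singular values of $D_{X,X}$. We arrive at the exact formula
\begin{equation}\label{Rk}
R_k=2^{-k}n^{kd/2}\,\Delta\;c(\omega,\gamma_0)\int_{\cN_\omega}dg\;a(g)\,
e^{-nS(g)}\;\E\Bigl[V(Y)\prod_{i=1}^k\bigl|\det P_ig^{-1}B_i\bigr|\Bigr].
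\end{equation}

Relative to Haar measure, the integrand is unchanged when the $i$-th block
column of $g$ is multiplied by $t>0$. Indeed, the weight in (\ref{desc})
gives $t^{1-d}$, the $k$ factors just extracted give $t^{k(d-1)}$, and the
remaining determinants give $t^{-(k-1)(d-1)}$. We may therefore replace
$\cN_\omega$ by any other cross-section of these scalings.

\section{The Gram determinant as an integral of Pfaffians}

\subsection{Grassmann variables}

Let $Z$ be an antisymmetric matrix of even size $\mu$ with independent
standard complex Gaussian entries above the diagonal. Write
$(T,Z)=\sum_{p<p'}T_{pp'}Z_{pp'}$. Let $\cZ$ be the space of antisymmetric
unitary matrices, with its invariant probability measure. For a polynomial
$f$ and an integer $\gamma\ge0$ we have
\begin{equation}\label{proj}
\E\bigl[\Pf(\bar Z+T)^\gamma f(Z)\bigr]
=\kappa(\mu,\gamma)\int_{\cZ}dZ\,\Pf(Z)^{-\gamma}e^{(T,Z)}f(Z),
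\end{equation}
where $\kappa(\mu,\gamma)=\E|\Pf Z|^{2\gamma}$.

To see this, note that $\bar Z$ acts in the average as $\partial/\partial Z$.
The left side is thus $\E[\Pf(\bar Z)^\gamma F(Z)]$ with $F=e^{(T,Z)}f$. By
unitary invariance we may replace $F$ by
$\int_{U(\mu)}du\,\det(u)^{-\gamma}F(uZu^T)$. This entire function transforms
like $\Pf(Z)^\gamma$ under $U(\mu)$, hence under $GL(\mu,\mathbb C)$. It is
therefore a multiple of $\Pf(Z)^\gamma$, and evaluation on $\cZ$ gives
(\ref{proj}).

Rotating the first row of $Z$ onto an axis and iterating shows that
$|\Pf Z|^2$ is a product of independent Gamma variables of shapes
$1,3,\dots,\mu-1$. With the duplication formula this gives
\begin{equation}\label{kappa}
\kappa(\mu,\gamma)=\prod_{l=0}^{\mu/2-1}\frac{(\gamma+2l)!}{(2l)!}
=(2\pi)^{\mu\gamma/2}\,\frac{\VO(\mu)\VO(\gamma)}{\VO(\gamma+\mu)} .
\end{equation}
For dimension vectors, $\kappa$ and $\cZ$ denote products over the vertices.

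Now let $\tilde X=X\oplus X$ and
$\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. With
Grassmann matrices $\eta_v$ of size $\gamma_v\times2\omega_v$ and $\chi_a$
of size $\gamma_w\times2\omega_v$ we have
\[
V(Y)^2=\pm\int d\chi\,d\eta\,\exp\Bigl(\sum_a\tr\chi_a^T(\eta_w\tilde X_a-Y_a\eta_v)
+\tfrac12\sum_v\tr\eta_v\Omega\eta_v^T\Bigr).
\]
The average over $Y$ produces the factor
$\exp\bigl(-\sum_a(\chi_a^T\chi_a,\eta_v^T\eta_v)\bigr)$. We write it as
\[
\E\exp\Bigl(\sum_v(\bar Z_v,\eta_v^T\eta_v)-\sum_{a:v\to w}(Z_v,\chi_a^T\chi_a)\Bigr),
\]
with one Gaussian matrix $Z_v$ of size $2\omega_v$ for each vertex. The
Grassmann integral now factorizes over rows. Each of the $\gamma_w$ rows at
a vertex $w$ gives the polynomial
\[
\pm\Pf\Bigl(\bar Z_w+\Omega-\sum_{a:v\to w}\tilde X_aZ_v^{-1}\tilde X_a^T\Bigr)
\prod_{a:v\to w}\Pf Z_v .
\]
Since there are no oriented cycles, we can apply (\ref{proj}) at one vertex
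after another, treating the head of each arrow before its tail. At each step
the factors already treated form a polynomial in the current $Z_v$. Using
$-Z^{-1}=\bar Z$ on $\cZ$ we obtain
\begin{equation}\label{dual}
\E V^2=\pm\kappa(2\omega,\gamma)\int_{\cZ}dZ\prod_v\Pf(Z_v)^{-\theta_v(\gamma)}
\exp\Bigl(\sum_a(\tilde X_a\bar Z_v\tilde X_a^T,Z_w)+\sum_v(\Omega,Z_v)\Bigr).
\end{equation}
This holds for every real $X$, with $V^2=\det D_{X,Y}D_{X,Y}^T$.

\subsection{Large $n$}

The real part of the first sum in the exponent of (\ref{dual}) equals
$|X|^2-\frac14|D_{\tilde X,\tilde X}Z|^2$. In particular
\begin{equation}\label{crude}
\E V^2\le C\,\kappa(2\omega,\gamma)\,e^{|X|^2}.
\end{equation}
For pairwise non-isomorphic $x_i$, the real part is maximal exactly on the
torus where $Z$ equals $e^{i\varphi_l}\Omega$ on $x_l\oplus x_l$,
$l=1,\dots,k$. The part of the integrand which depends on $n$ is invariant
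under this torus. The remaining part, restricted to the torus, is
$\pm\prod_le^{-ij\varphi_l}\exp(he^{i\varphi_l})$, where
$j=\langle\alpha,\gamma\rangle$. For $j\ge0$ its mean is $\pm(h^j/j!)^k$.

Near $\Omega$ write $Z=e^{2i\xi}\Omega$ with
$\xi=\xi_0\otimes1+i\sum_{l=1}^3\xi_l\otimes\sigma_l$. Here $\sigma_l$ are
the Pauli matrices, $\xi_0$ is real symmetric and $\xi_1,\xi_2,\xi_3$ are
real antisymmetric. By (\ref{bal}) the linear term of the exponent cancels
the phase of $\prod_v\Pf(Z_v)^{-n\theta_v(\beta)}$. There remains
\[
n\bigl(|x|^2-|D_{x\oplus x,\,x\oplus x}\,\xi|^2+O(|\xi|^3)\bigr).
\]
Put $q=\omega\cdot\omega$. In the metric $|d\xi|^2$ the torus has volume
$(\pi\sqrt{2h})^k$. The space $\cZ$ has dimension $2q-kh$ and volume
\begin{equation}\label{volZ}
|\cZ|=2^{-q-kh/2}\,\VO(2\omega).
\end{equation}
This standard volume also follows from (\ref{proj}) and (\ref{kappa}) with
$f=1$, $T=\gamma\Omega$ and $\gamma\to\infty$.

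Let $\Delta_+$ and $\Delta_-$ be the products of the nonzero singular values
of $D_{x,x}$ on symmetric and on antisymmetric families. By (a),
\begin{equation}\label{Delta}
\Delta=n^{(q-k)/2}\Delta_+\Delta_- .
\end{equation}
The quadratic form is nondegenerate transversally to the torus, and Laplace's
method gives
\begin{equation}\label{second}
\E V^2\simeq\kappa(2\omega,\gamma)\,e^{n|x|^2}\,
\frac{(\pi/n)^{(2q-kh-k)/2}}{|\cZ|\,\Delta_+\Delta_-^3}
\Bigl(\pi\sqrt{2h}\;\frac{h^j}{j!}\Bigr)^k .
\end{equation}

Applying (\ref{crude}) to $X\oplus X$ and using (\ref{kappa}), we find
$\E V^4\le n^C(\E V^2)^2$. H\"older's inequality then gives
$\E V^2\le n^C(\E V)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tilt}
\E[V^p\,1_{\mathcal E}]\le n^C\,\mathbb P(\mathcal E)^{1/2}\,\E V^p
\qquad(p=1,2)
\end{equation}
for every event $\mathcal E$. Exponentially rare events thus stay negligible
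under the weights $V$ and $V^2$.

\section{Correlation functions}

\subsection{The integral over $g$}\label{gint}

By Mostow's decomposition \cite{Mos}, every invertible $g$ can be written as
$g=oe^\xi b$. Here $o$ is orthogonal, $b$ is a positive element of
$\End(x)$, and $\xi$ is symmetric and orthogonal to $\End(x)$. By (b) we have
$S(g)=S(e^\xi)$. The function $t\mapsto S(e^{t\xi})$ is convex, and by
(\ref{bal}) it equals $t^2|D_{x,x}\xi|^2+O(t^3|\xi|^3)$. Since
$|D_{x,x}\xi|\ge c|\xi|$, it follows that $S(g)\ge c\min(|\xi|^2,|\xi|)$.

Let $g\in\cN_\omega$, and let $\Pi$ be the spectral projector of $b$ for an
eigenvalue $t$. Then $\tr\Pi=t^2\tr\Pi e^{2\xi}$, so $|\log t|\le\|\xi\|$.
Hence $r=\|\log g^Tg\|\le4\|\xi\|$, and
\begin{equation}\label{coer}
S(g)\ge c\min(r^2,r)\qquad\text{on }\cN_\omega .
\end{equation}
The weight $e^{-nS}$ therefore dominates every polynomial in $g^{-1}$, and
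it concentrates on $O(\omega)$. The volume of this group in the Frobenius
metric is $2^{(q-kh)/4}\VO(\omega)$.

Let the $x_i$ be pairwise non-isomorphic. Suppose that $F_n(g)$ is invariant
under $g\to og$, is bounded by a fixed polynomial in $|g^{-1}|$, and tends
to $F$ as $g\to1$ and $n\to\infty$. Then Laplace's method gives
\begin{equation}\label{lap}
\int_{\cN_\omega}dg\;a(g)e^{-nS(g)}F_n(g)=I\,(F+o(1)),\qquad
I=\frac{2^{(q-kh)/4}\VO(\omega)}{\Delta_+}\Bigl(\frac\pi n\Bigr)^{(q+kh-2k)/4}.
\end{equation}

\subsection{The kernel vectors are almost isometries}\label{iso}

To average the small determinants we need the covariance of the matrices
$B_i$. Let $x=x_1\oplus x_2$, where $x_1$ and $x_2$ are either equal or stay
a fixed distance apart, and let $\langle\alpha,\gamma\rangle\ge1$. We claim
that for each $\varepsilon>0$ there is $c>0$ with
\begin{equation}\label{isom}
\mathbb P\bigl(\|\phi^T\phi-1\|>\varepsilon
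\text{ for some }\phi\in\cN_\gamma\cap\Hom(X,Y)\bigr)\le e^{-cn}.
\end{equation}

The zero set $\cN_\gamma\cap\Hom(X,Y)$, if not empty, is a product of two
spheres or a Stiefel manifold, of fixed dimension and radius. On the event in
(\ref{isom}), the part of it where $\|\phi^T\phi-1\|>\varepsilon/2$ has
measure at least a positive constant. It suffices to bound the expected
measure of this part.

The normals to $\cN_\gamma$ at a zero lie in $\Hom(X,Y)$, so the normal
Jacobian is $V_1V_2$. We use (\ref{desc}), (\ref{schur}) and the bound
\[
\E[V_1(Y')V_2(Y')]\le C\kappa(2\alpha,\gamma-2\alpha)\,e^{n|x|^2/2},
\]
which follows from the Cauchy--Schwarz inequality and (\ref{crude}). By
(\ref{cdef}) and (\ref{kappa}),
\begin{equation}\label{cancel}
c(2\alpha,\gamma)\,\kappa(2\alpha,\gamma-2\alpha)\,e^{n|x|^2/2}=O(1).
\end{equation}
The expected measure is thus at most $n^C$ times the integral of
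$(1+|g^{-1}|)^Ce^{-nS(g)}$ over the part of $\cN_\omega$ where
$\|g^Tg-1\|>\varepsilon/2$. By (\ref{coer}) this proves (\ref{isom}).

Return to $k\ge2$ separated points. Choose orthonormal bases $\psi_{il}$ of
the spaces $\Hom(X_i,Y)$ and apply (\ref{isom}) to all pairs of basis
vectors. Outside an exponentially rare event,
\[
\bigl\|h\,\psi_{il,v}^T\psi_{i'l',v}-\delta_{ii'}\delta_{ll'}1\bigr\|\le\varepsilon
\qquad\text{for all }v .
\]
When $Y$ is the lower block of a triangular form, the entries of
$\psi_{il,v}^T\psi_{i'l',v}$ are the covariances of the entries of
$B_1,\dots,B_k$. We use (\ref{tilt}) and then let $\varepsilon\to0$. It
follows that, under each of the weights $V$ and $V^2$, \emph{the entries of
$B_1,\dots,B_k$ converge to independent centred Gaussians of variance $1/h$},
and all their moments stay bounded.

\subsection{Separated points}

Let $k\ge2$ and $d\ge2$. By (\ref{j1}) we then have $j_1\ge1$, which is
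essential in what follows.

We start with (\ref{Rk}). As $g\to1$, the matrices $P_ig^{-1}B_i$ become
independent $j_1\times j_1$ Gaussian matrices. The mean absolute determinant
of each is
\[
m_1=(2/h)^{j_1/2}\,\Gamma\bigl(\tfrac{j_1+1}2\bigr)/\sqrt\pi .
\]
So (\ref{lap}) gives
\begin{equation}\label{step1}
R_k\simeq\bigl(\tfrac12n^{d/2}m_1\bigr)^k\,\Delta\,I\,c(\omega,\gamma_0)\;\E V(Y).
\end{equation}

The quantity $V(Y)$ is not a polynomial. But the zero set
$\cN_{\gamma_1}\cap\Hom(X,Y)$ is almost surely a product of $k$ spheres, each
of the deterministic positive measure
\[
m_2=2\pi^{j_1/2}h^{(j_1-1)/2}/\Gamma(j_1/2).
\]
Its normal Jacobian is again $V(Y)$. The Kac--Rice formula therefore gives
exactly
\begin{equation}\label{trick}
m_2^k\;\E V(Y)=\int_{\cN_{\gamma_1}}d\phi\;\E\bigl[\delta(D_{X,Y}\phi)\,V(Y)^2\bigr].
\end{equation}

We apply (\ref{desc}) and (\ref{schur}) to the right side. The new lower
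block $Y'$ has dimension $\gamma_2=\gamma_1-\omega$, and
$j_2=\langle\alpha,\gamma_2\rangle=(2k-1)(d-1)$. The matrix $A_i/\sqrt n$ does
not depend on $n$. It has constant rank, and its cokernel has dimension
$e=k(d-1)+1=j_2-j_1+1$. By the Cauchy--Binet formula, the leading term in
$n$ of $\det(A_iA_i^T+B_iB_i^T)$ is a product of two factors. One is the
squared product of the nonzero singular values of $A_i$. The other is the
Gram determinant of the projection of $B_i$ on the cokernel. This projection
becomes an $e\times j_2$ Gaussian matrix, whose mean Gram determinant is
\[
m_3=h^{-e}\,j_2!/(j_1-1)! .
\]
The same expansion supplies the polynomial bound required in (\ref{lap}).
Hence
\begin{equation}\label{step2}
\E V(Y)\simeq(m_3/m_2)^k\,\Delta^2\,I\,c(\omega,\gamma_1)\;\E V(Y')^2 ,
\end{equation}
and the last factor is given by (\ref{second}) with $j=j_2$.

It remains to multiply (\ref{step1}), (\ref{step2}) and (\ref{second}). We
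collect the factors in three groups. From (\ref{cdef}) and (\ref{kappa}),
\[
c(\omega,\gamma_0)\,c(\omega,\gamma_1)\,\kappa(2\omega,\gamma_2)\,e^{n|x|^2}
=\frac{\VO(2\omega)}{\VO(\omega)^2}\,(2\pi)^{-3q/2+k(1-d+j_1)/2}.
\]
From (\ref{volZ}), (\ref{Delta}) and (\ref{lap}),
\[
I^2\Delta^3\,\frac{(\pi/n)^{(2q-kh-k)/2}}{|\cZ|\,\Delta_+\Delta_-^3}
=\frac{\VO(\omega)^2}{\VO(2\omega)}\,(2\pi)^{3q/2}\,\pi^{-3k/2}.
\]
Here $\Delta_+$ and $\Delta_-$, which carry the dependence on the points, have
cancelled. What is left is the $k$-th power of
\[
\frac{n^{d/2}}2\,\frac{m_1m_3}{m_2}\;\pi\sqrt{2h}\;\frac{h^{j_2}}{j_2!}
=n^{d/2}(2\pi)^{-j_1/2}\frac{\pi}{\sqrt2},
\]
where we used the duplication formula. The product of the three groups is
\begin{equation}\label{result}
R_k\simeq(n/2\pi)^{kd/2},
\end{equation}
which is part (i) of Theorem \ref{thm}.

\subsection{Close points}

Now let $k=2$ and $0<s=\sqrt n\,\dist(x_1,x_2)\le1$, and put
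$q_1=\alpha\cdot\alpha$. We choose representatives with
$x_2=x_1+\Xi+O(|\Xi|^2)$, where $\Xi\perp\operatorname{Im}D_{x_1,x_1}$ and
$|\Xi|=s/\sqrt n$. The map $D_{x_2,x_1}$ differs from $D_{x_1,x_1}$ by
$O(|\Xi|)$ and sends the identity to $x_2-x_1$. So $D_{X_2,X_1}$ has $q_1-1$
singular values of order $\sqrt n$ and one of order $s$. The same holds for
$D_{X_1,X_2}$. Thus
\[
\Delta\le Cn^{2(q_1-1)}s^2 .
\]

In (\ref{Rk}) we use the cross-section
\[
g=o\begin{pmatrix}1&u\\0&1\end{pmatrix}\begin{pmatrix}g_1&0\\0&g_2\end{pmatrix},
\qquad|g_1|^2=|g_2|^2=h .
\]
The measure is proportional to $a(g_1)a(g_2)\,do\,du\,dg_1\,dg_2$. If $S_i$
denotes the function $S$ for $x_i$ alone, then
\[
nS(g)=nS_1(g_1)+nS_2(g_2)+\tfrac12\bigl|D_{g_2X_2,\,g_1X_1}u\bigr|^2 .
\]
The matrix $P_1g^{-1}B_1$ does not contain $u$, and $\det P_2g^{-1}B_2$ has
degree at most $d-1$ in $u$. Up to a polynomial in $|g_1^{-1}|$ and
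$|g_2^{-1}|$, the average over $B$ followed by the integral over $u$ is
therefore bounded by
\[
\int du\,(1+|u|)^{d-1}e^{-|D_{X_2,X_1}u|^2/2}\le Cn^{-(q_1-1)/2}s^{-d}.
\]
By (\ref{lap}) with $k=1$, the integrals over $g_1$ and $g_2$ together
contribute $O(n^{-(q_1+h-2)/2})$. Finally the Cauchy--Schwarz inequality,
(\ref{second}) with $k=1$, and (\ref{cancel}) give
\[
c(2\alpha,\gamma_0)\,\E[V_1V_2]\le Cn^{-(2q_1-h-1)/2}.
\]
The four powers of $n$ just found cancel. With the prefactor $n^d$ of
(\ref{Rk}) we obtain
\begin{equation}\label{close}
R_2(x_1,x_2)\le Cn^ds^{2-d},
\end{equation}
which is part (ii).

\section{1-point density}

For $k=1$ we have $j_1=0$, and (\ref{trick}) is not available. We recover
the density from $R_2$ and $R_3$. Let $\Lambda$ be the counting measure of
the real eigenvalues multiplied by $(2\pi/n)^{d/2}$. We work in a fixed
compact subset of $M_\R$.

The bound (\ref{close}) is integrable in $d$ dimensions. So the number $N$
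of real eigenvalues in a ball of diameter $n^{-1/2}$ satisfies
$\E N(N-1)\le C$. Since $N^2\le1+2N(N-1)$, also $\E N^2\le C$. A ball of
fixed radius $\varepsilon$ is covered by $O((\varepsilon\sqrt n)^d)$ such
balls. By Minkowski's inequality its $\Lambda$-measure has $L^2$ norm
$O(\varepsilon^d)$. Consequently the pairs at distance less than
$\varepsilon$ contribute $O(\varepsilon^d)$ to $\E\,\Lambda\otimes\Lambda$.
Together with (\ref{result}) for $k=2$ this gives
\begin{equation}\label{two}
\E\,\Lambda(f)\Lambda(f')\to\int f\,d\vol\int f'\,d\vol
\end{equation}
for all continuous $f,f'$ of compact support. In particular
$\Lambda(f)\to0$ in $L^2$ whenever $f$ has integral zero.

Choose $f_1,f_2,f_3\ge0$ with disjoint compact supports and integral one,
and let $W=\min_i\Lambda(f_i)$. By (\ref{two}), $W-\Lambda(f_1)\to0$ in $L^2$
and $\E W^2\to1$. By (\ref{result}) for $k=3$,
\[
\E W^3\le\E\,\Lambda(f_1)\Lambda(f_2)\Lambda(f_3)\to1 .
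\]
Therefore
\[
\E(W-1)^2\le\E\bigl[(W-1)^2(2W+1)\bigr]=2\E W^3-3\E W^2+1\le o(1).
\]
So $\Lambda(f_1)\to1$ in $L^2$. Every $f$ is a multiple of $f_1$ plus a
function of integral zero, which proves part (iii). Under (G) we may take
$f=1$, and every real solution is counted, by section \ref{defs}. This proves
part (iv) and completes the proof of Theorem \ref{thm}.

\section{Explicit examples}\label{examples}

\subsection{Schubert problems}

Fix integers $p,b$ and partitions $\lambda^{(1)},\dots,\lambda^{(r)}$ with
\[
b>\lambda^{(i)}_1\ge\dots\ge\lambda^{(i)}_p=0,\qquad
\sum_{i,l}\lambda^{(i)}_l=pb .
\]
Let $F^{(1)},\dots,F^{(r)}$ be independent uniformly distributed complete
flags in $\R^{p+nb}$. The stretched Schubert problem asks for the
$p$-dimensional subspaces $L$ with
\begin{equation}\label{schub}
\dim\bigl(L\cap F^{(i)}_{\,l+n(b-\lambda^{(i)}_l)}\bigr)\ge l
\qquad\text{for all }i,l .
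\end{equation}

Take a star-shaped quiver with all arrows pointing towards the centre, where
$(\alpha,\beta)=(p,b)$. Its $i$-th arm has one vertex, with
$(\alpha,\beta)=(l,b-\lambda^{(i)}_l)$, for each $l$ such that
$\lambda^{(i)}_l>\lambda^{(i)}_{l+1}$. The images of the Gaussian matrices
form independent uniform partial flags. For generic flags the solutions of
(\ref{schub}) lie in the open Schubert cells, so they correspond one to one
to the solutions of the quiver problem.

Solving (\ref{bal}) along an arm shows that its last matrix $x_a$ gives a
Hermitian matrix $H_i=x_ax_a^*$ with spectrum $\lambda^{(i)}$. This matrix
determines the arm up to isometry. At the centre (\ref{bal}) reads
\begin{equation}\label{horn}
H_1+\dots+H_r=b\,1 .
\end{equation}
Thus $M_\R$ consists of the irreducible real symmetric solutions of this Horn
problem, modulo $O(p)$. Its metric is induced by the invariant K\"ahler
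metrics of the orbits. In an eigenbasis of $H_i$, a variation $[\zeta,H_i]$
has squared length
$\sum_{l<l'}(\lambda^{(i)}_l-\lambda^{(i)}_{l'})\zeta_{ll'}^2$. The dimension
is
\[
d=\#\{(i,l,l'):\lambda^{(i)}_l>\lambda^{(i)}_{l'}\}-p^2+1 .
\]
Call the partitions \emph{generic} if, for $0<p'<p$, no choice of $p'$ parts
from each of them has total sum $p'b$. Then no solution of (\ref{horn}) is
reducible, and (G) holds.

\begin{corollary}
For generic partitions with $d\ge2$, the number of real solutions of
(\ref{schub}), divided by $(n/2\pi)^{d/2}$, converges in $L^2$ to the volume
of the space of real symmetric solutions of (\ref{horn}) with these spectra,
modulo $O(p)$.
\end{corollary}

For $p=2$ this is the space of planar polygons with side lengths
$\lambda_1^{(i)}$, up to isometry. If $\vartheta_i$ are the directions of the
sides, its metric is the quotient of
$\frac14\sum_i\lambda^{(i)}_1d\vartheta_i^2$. For example, the number of real
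lines in $\R P^{5n+1}$ which meet five random subspaces of dimension $3n$ is
asymptotic to $n/2\pi$ times the area of the space of equilateral pentagons
of side $2$.

\subsection{The real rank of a random tensor}

Take two vertices joined by $d+1$ parallel arrows, with $\alpha=(1,1)$ and
$\beta=(d,1)$. Then (G) holds, and $M_\R$ is the unit sphere of $\R^{d+1}$
modulo $\pm1$. The matrices $J_a$ form a Gaussian tensor of format
$(d+1)\times(n+1)\times\ell$, with $\ell=dn+1$. Its $\ell$ slices span a
space of $(d+1)\times(n+1)$ matrices, and the solutions are the lines of
rank-one matrices in this space.

Here integral geometry gives the exact mean
\[
\E N_\R=\frac{\vol(\R P^d)\vol(\R P^n)}{\vol(\R P^{n+d})}
\simeq\Bigl(\frac n{2\pi}\Bigr)^{d/2}\vol(\R P^d),
\]
see \cite{BER}. This is an independent check of the constant in
(\ref{result}).

The real rank of the tensor is almost surely at least $\ell$. It equals
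$\ell$ exactly when the real rank-one matrices span the space of slices. By
the general position theorem \cite{ACGH}, almost surely any $\ell$ of the
solutions are linearly independent. So the rank is $\ell$ if and only if
$N_\R\ge\ell$, a known criterion \cite{BER}. The mean of $N_\R$ does not
decide this event, but Theorem \ref{thm} does. In probability, $N_\R/\ell$
tends to $1/2$ for $d=2$ and to infinity for $d\ge3$.

\begin{corollary}
Fix $d\ge2$ and let $n\to\infty$. The probability that a real Gaussian tensor
of format $(d+1)\times(n+1)\times(dn+1)$ has real rank $dn+1$ tends to $0$
if $d=2$ and to $1$ if $d\ge3$.
\end{corollary}

\section{Conclusions}

We have determined the typical number and the distribution of the real
invariant subspaces of Gaussian quiver representations. The result holds for
quivers without oriented cycles, for moduli spaces of dimension $d\ge2$, and
on compact parts of the stable locus. The quiver enters only through the
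geometry of the moduli space. The density is always $(n/2\pi)^{d/2}$, the
$d$-th power of the real Ginibre density in the natural unit of length. The
calculation uses the triangular form twice, once to fix the solutions and
once to remove the absolute value, and then a single Grassmann integral.

The proof does not cover $d=1$, where the kernel used in (\ref{trick}) is
absent. For a pair of square matrices, formula (\ref{main}) nevertheless
reproduces the known value $\sqrt{\pi n/2}$ of \cite{EKS}. When (G) fails we
have not bounded the number of solutions near the strictly semistable points,
so that (\ref{main}) is then proved only as a lower bound. The variance and
the limiting correlations at distances of order $n^{-1/2}$ remain open. We
expect the latter to depend only on $d$. They would be the $d$-dimensional
counterparts of the real correlations of \cite{SW}.

\end{document}
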